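# An Auction Algorithm that Replaces the Clock, with Polylogarithmic Overhead on Every Edge of a Known Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the traffic on each edge of a network when a computation driven by a global clock is run without the clock. The $n$-node topology is known in advance, and the computation sends at most $c_e$ messages over each edge $e$, for given budgets $c_e\ge1$. It may wait arbitrarily long, use real-valued timers, and draw conclusions from silence. We give a deterministic protocol that reproduces it in a reliable asynchronous network with $O(c_e\log^9 C)$ time-stamped messages on every edge $e$, where $C=n+\sum_e c_e$. The protocol is sequential and does not preserve running time. In particular, on a known network with two-way links, shortest paths from one origin for directed nonnegative real lengths can be found with $O(\log^9 n)$ messages per edge, each holding $O(1)$ numbers. We show that no deterministic protocol can replace the budgets by the loads of the individual run. We also prove that the bound of Bertsekas, Pallottino and Scutellà for the auction algorithm with graph reduction is tight.

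**Keywords:** shortest path, auction, synchronizer, congestion, discrete event simulation

## 1. Introduction

In this paper we take up a difficulty of the auction algorithm for shortest paths [5], and we treat it for a much larger class of algorithms. The auction algorithm has no priority queue. It extends and contracts one path from the origin and works only at the end of that path, so it can be viewed as a token moving through the network. The price of the origin acts as a clock: with zero initial prices, a node is first reached when this price equals its distance. Whenever the clock advances, the token must return to the origin.

For $n$ nodes and $m$ arcs, Bertsekas, Pallottino and Scutellà [6] used graph reduction to bound the number of extension cycles by $O(\min\{m,n\log n\})$, and after further modifications by $O(n)$. They left open whether the first bound is tight, and we will see that it is. But even $O(n)$ trips may all pass over one arc, whereas the underlying computation, a wave leaving the origin at unit speed, uses each arc once. Nodes with synchronized clocks could simply wait for the wave. This raises the question of how much a clock can save *on each edge separately*. It is the load of the busiest edge that limits how many computations can share a network.

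Simulating a clock in an asynchronous network is the synchronizer problem of Awerbuch [2], whose solutions pay for every round. Awerbuch and Peleg [4] and Ghaffari and Trygub [9] obtained polylogarithmic overhead in time and in the *total* number of messages. As explained in [9], these results concern event-driven algorithms, which cannot wait on a timer free of charge. Pandurangan, Peleg and Scquizzato [16] allow waiting, in complete networks. For shortest paths with integer lengths up to $W$, Awerbuch [3] obtained $O(m^{1+\epsilon}\log W)$ asynchronous messages in total. The closest bound for individual edges is that of Ghaffari and Trygub [10]: $O(\log^2n)$ messages per edge and nearly linear time, without preprocessing. It assumes a synchronous network and undirected, polynomially bounded integer lengths.

Our main result, Prop. 2, is that on a known network a clock saves at most a polylogarithmic factor on all edges simultaneously, relative to given budgets. It holds for every topology and every algorithm, and the factor does not depend on the duration of the simulated run. There are three restrictions:

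(a) The nodes use tables computed from the topology and the budgets. The same tables serve all algorithms and all inputs.

(b) Messages may carry time values, and local computation is not counted.

(c) The running time is bounded only by the total number of messages.

Our method combines several known ideas. Acting on unconfirmed information and repairing the errors later is Jefferson's rollback [13]; see also [7], and [8] for the lazy form used here. We limit this speculation by a recursion modeled on the planar shortest path algorithm of Henzinger, Klein, Rao and Subramanian [12], and we adapt their charging of wasted work to region boundaries. That argument controls only a sum. To control every edge we let the regions split during the run, guided by exponential weights as in on-line routing [1]. The recursion runs on Räcke's decomposition tree [17], whose vertices we move around the network in the spirit of [15].

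The plan is as follows. Section 2 settles the question of [6]. Section 3 defines the model and states the main result. Section 4 gives the algorithm on a tree, with one counting argument deferred to the Appendix. Section 5 transfers it to the network, and Section 6 gives applications and a lower bound.

## 2. The Load of the Auction Algorithm with Graph Reduction

This section is not needed for the later ones. We consider the algorithm of [6, Section 3] with zero initial prices. We call the price of the origin the *time*, and we write $d_v$ and $p_v$ for the distance and the price of node $v$.

We use the following facts from [6]. As long as $v$ has not been deleted, the time is at most $d_v+p_v$, with equality whenever $v$ is the terminal node of the path. A node changes its price, or is deleted, only when it is terminal. In particular, $v$ is first scanned at time $d_v$. Among the arcs from scanned nodes to an unscanned node, only the one offering the shortest path is retained. An extension cycle *fails* if it ends at a previously scanned node, where a contraction follows.

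PROPOSITION 1. *For every density from $m=\Theta(n)$ to $m=\Theta(n^2)$ there are graphs on which this algorithm has $\Omega(\min\{m,n\log n\})$ failed extension cycles, adds one fixed arc to its path that many times, and performs $\Omega(n\min\{m,n\log n\})$ iterations.*

PROOF. Let $K\ge1$ and $N\ge4^{K+1}$. Take nodes $s_0,\dots,s_N$ and $v_0,\dots,v_N$, with origin $s_0$. Take arcs $(s_i,s_{i+1})$ of length 1 and $(s_i,v_i)$ of length $1/2$. For $1\le r\le K$ and $i+4^r\le N$, the $r$th arc of $v_i$ goes to $s_{i+4^r}$ and has length $4^r-1/2+r/(4K)$. Then $s_i$ has distance $i$, and $v_i$ has distance $\theta(i,0):=i+1/2$. The $r$th arc of $v_i$ offers a path of length

$$\theta(i,r)=i+4^r+\frac r{4K}.$$

Each $s_j$ receives these offers in order of decreasing $r$, and then receives the offer of $s_{j-1}$. Each offer improves on the preceding one. Hence the $r$th arc of $v_i$ survives the first scan of $v_i$. It is deleted at time $i+3$ if $r=1$, and at time $i+3\cdot4^{r-1}+1/2$ otherwise. This time lies strictly between $\theta(i,r-1)$ and $\theta(i,r)$.

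Let $1\le i\le N/2$, and suppose that $v_i$ is terminal at time $\theta(i,r-1)$. Its remaining arcs are those numbered $r,\dots,K$, and their heads have price zero. Its price therefore rises to the length of the $r$th arc, and the path contracts. The time eventually reaches $N>\theta(i,r)$, so $v_i$ must become terminal again, and it does so at time $\theta(i,r)$. The $r$th arc is gone by then, so the extension cycle fails.

By induction there is a failure at each of the distinct times $\theta(i,r)$ with $1\le i\le N/2$ and $1\le r\le K$. For each of them the path is rebuilt from the origin, with at least $i$ extensions, including one along $(s_0,s_1)$. Since $n=\Theta(N)$ and $m=\Theta(NK)$, this proves the claim up to $m=\Theta(n\log n)$. For larger $m$, add arcs $(s_j,s_i)$ with $j>i$. They are deleted before their tails are scanned. □

## 3. Timed Algorithms

We are given a connected undirected network with $n\ge2$ nodes and a positive integer *budget* $c_e$ for each edge. Let $C=n+\sum_ec_e$. Times belong to an arbitrary totally ordered set, to which we add a largest element $\infty$.

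Each edge $e$ has $c_e$ *slots* in each direction, so that a slot has a tail and a head. The value of a slot is either a message, consisting of a finite time and a content, or the blank $\bot$, whose time is $\infty$. A *transcript* $x$ assigns a value $x_\sigma$ to each slot $\sigma$.

For two values $y$ and $z$, let $y\wedge z$ be $\infty$ if $y=z$, and the smaller of their two times otherwise. This is the first time at which they can be told apart. Directly from the definition,

$$y\wedge z\ \ge\ \min\{y\wedge w,\ w\wedge z\},\quad\text{with equality if } y\wedge w\ne w\wedge z. \tag{1}$$

A *timed algorithm* is a map $F$ from transcripts to transcripts that has a fixed point $x^*$, called its *execution*. The value $F_\sigma(x)$ is computed by the tail $u$ of $\sigma$, from its private input and the slots with head $u$. We require causality: for every finite $t$,

$$x_\tau\wedge y_\tau\ge t\ \text{ for all slots $\tau$ with head $u$}\quad\Longrightarrow\quad F_\sigma(x)\wedge F_\sigma(y)>t. \tag{2}$$

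Every synchronous algorithm that respects the budgets is of this form. The times are the rounds. If $\sigma$ is the $k$th slot from $u$ to $v$, then $F_\sigma(x)$ is the $k$th message that $u$ would send to $v$ on receiving the messages in $x$, or $\bot$ if there is none. A node falls silent once it has seen a history on which its program is undefined. Random bits are treated as part of the input.

In an *asynchronous* network there are no clocks, and each message arrives after an arbitrary finite delay. A *word* is a time, a content, or a string of $O(\log C)$ bits.

PROPOSITION 2 (Main result). *For every network and every choice of budgets there is a deterministic asynchronous protocol, depending only on the network and the budgets, with the following property. Given any timed algorithm with these budgets, the protocol terminates with each node knowing the values in $x^*$ of its incident slots. It sends $O(c_e\log^9C)$ messages of $O(1)$ words over every edge $e$. Apart from local evaluations of $F$, it only copies and compares times.*

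The protocol starts from the blank transcript and repairs it. The *key* of a slot $\sigma$ is $x_\sigma\wedge F_\sigma(x)$, and $\sigma$ is *violated* if its key is finite. To *correct* a violated slot with key $t$ is to set $x_\sigma:=F_\sigma(x)$ if this value has time $t$, and $x_\sigma:=\bot$ otherwise. A correction is *good* if it stores $x^*_\sigma$ or erases a message different from $x^*_\sigma$. Otherwise it is *bad*.

Let $R$ be a set of nodes. The slots *of* $R$ are those with tail in $R$. A slot *enters* $R$ if only its head is in $R$. Let $t(R)$ be the least key of a slot of $R$. If this is finite, the *first slot* of $R$ is the one attaining it, with ties broken by a fixed numbering. We say that $R$ is *informed* if $x_\tau\wedge x^*_\tau\ge t(R)$ for every slot $\tau$ that enters $R$.

PROPOSITION 3. *The following hold for every set $R$.*

*(a) Correcting a slot that does not enter $R$ does not decrease $t(R)$. The first slot of $R$ remains first, unless it is the slot corrected.*

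*(b) If $R$ is informed, then $x_\tau\wedge x^*_\tau\ge t(R)$ for every slot $\tau$ with an end in $R$. In particular, a transcript with no violated slot equals $x^*$.*

*(c) If $R$ is informed and has first slot $\sigma$, then correcting $\sigma$ is good, and every subset of $R$ containing the tail of $\sigma$ is informed.*

PROOF. (a) A slot with neither end in $R$ does not affect the keys of $R$. So let the corrected slot be a slot of $R$, with key $t\ge t(R)$. Its old and new values are first told apart at time $t$. By (2), the old and new values of each $F_\tau$ are told apart only after $t$. By (1), the keys of other slots that were at most $t$ are unchanged, and those that exceeded $t$ still do. The new key of the corrected slot exceeds $t$.

(b) Suppose not, and choose a slot $\tau$ of $R$ for which $s=x_\tau\wedge x^*_\tau<t(R)$ is least. Then (2) applies at the tail of $\tau$ and gives $F_\tau(x)\wedge x^*_\tau>s$. By (1) the key of $\tau$ is $s$, a contradiction. For the last claim take $R$ to be the set of all nodes, which no slot enters.

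(c) Let $t=t(R)$. By (b) and (2), $F_\sigma(x)\wedge x^*_\sigma>t$. If $F_\sigma(x)$ has time $t$, it must therefore equal $x^*_\sigma$. Otherwise the message $x_\sigma$ is erased, and it differs from $x^*_\sigma$ because $x_\sigma\wedge x^*_\sigma=t$ by (1). A subset $S$ containing the tail of $\sigma$ has $t(S)=t$, so it is informed by (b). □

## 4. The Auction Algorithm with Look-Ahead

In this section all communication takes place in a rooted tree $\mathcal T$ of height $H$. Its leaves are the nodes, and each internal vertex has two children. We call its edges *branches*. The *path of a slot* is the tree path from its tail to its head. For each branch $f$ we are given a positive integer $b_f$ that is at least the number of slots whose path contains $f$.

The algorithm maintains a path $P$ from the root, with a token at its terminal vertex. Each extension or contraction *crosses* one branch.

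Each branch has an integer *level* $\ell_f$, which can only increase. Let $B=\max_fb_f$. Initially $\ell_f$ is the least integer with $b_f8^{\ell_f}\ge8B$, so that $\ell_f\ge1$ and $b_f8^{\ell_f}<64B$. Define

$$\Phi=\sum_fb_f8^{\ell_f}.$$

Its initial value $\Phi_0$ is less than $128nB$. Let $L$ be the least integer with $8^L>2\Phi_0$.

The *level of a slot* is the largest level on its path. An *$i$-cluster* is a component of the forest formed by the branches of level at most $i$. Its *top* is its vertex nearest the root. We apply the terms of Section 3 to a cluster through the set of nodes it contains. As levels increase, clusters can only split.

A vertex $X$ has one *price* for each $i=1,\dots,L$. It is the first slot, together with its key, of the set of nodes reached by descending from $X$ along branches of level at most $i$. It is $\infty$ if this set has no violated slot.

Each internal vertex stores the prices of its children. The ends of a branch store its level and a *counter* of its crossings since the level last changed. Each leaf stores its incident slots. The prices are initialized by one tour of the tree. On every contraction, the prices of the vertex being left are recomputed and carried to its parent. Keys and levels are changed only at the token, so the stored prices of all vertices off $P$ are accurate. Hence, from the top of an $i$-cluster, the token can follow the $i$th prices down to the tail of the first slot of the cluster.

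The procedure $\mathrm{Advance}(i,R)$ is called on an $i$-cluster $R$ that has a first slot, of level at most $i$. It begins and ends with the token at the top of $R$, and it performs at most eight iterations. It uses a parameter $\mu$, chosen below.

*Typical Iteration of* $\mathrm{Advance}(i,R)$

If $R$ has no violated slot, return.

**Step 1: (Extension)** Extend $P$ to the tail of the first slot $\sigma$ of $R$. Follow the path of $\sigma$ as long as the branches have level at most $i$, and come back to the tail. This reveals the level of $\sigma$, or that it exceeds $i$. The branches crossed in this step form the *route* of the iteration.

**Step 2: (Look-Ahead or Correction)** If $\sigma$ has level less than $i$, contract $P$ to the top of the $(i-1)$-cluster $S$ containing the tail, and call $\mathrm{Advance}(i-1,S)$. If $\sigma$ has level $i$ and this is the first iteration, correct $\sigma$ and carry its new value to its head. Otherwise do nothing.

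**Step 3: (Reduction)** Tour the route, finishing at the top of $R$. At the last crossing of each branch $f$, if its counter is at least $\mu b_f$ and $\ell_f<L$, increase $\ell_f$ by 1 and reset the counter. Return if Step 1 found a level of at least $i$, if $R$ has split, or if this was the eighth iteration.

The algorithm calls $\mathrm{Advance}(L,\mathcal T)$ repeatedly until no slot is violated.

A call ignores earlier violations outside its cluster, so its corrections may be bad. Step 3 removes a heavily used branch from the clusters of its level. From then on the branch is crossed only by calls that look further afield.

We note three properties, which follow by induction on $i$.

(i) A call of level $i$ raises no branch above level $i+1$. Hence its cluster can split only in its own Step 3, and it crosses only branches of level at most $i$.

(ii) A call, together with its subcalls, makes at least one correction. Every corrected slot has both ends in the cluster of the call.

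(iii) Give each correction the *weight* $8^\ell$, where $\ell$ is the current level of the slot. Then the corrections made during a call of level $i$ have total weight at most $8^i$. Indeed, the call either makes one correction itself or makes at most eight subcalls.

*Estimate of the Load*

Give each crossing of a branch $f$ the weight $8^{\ell_f}$, using the level before any increase at that crossing. Let $Z$ be the total weight of the crossings after initialization. We show in the Appendix that after any number of completed calls of level $L$,

$$Z\le\gamma HL\,\Phi, \tag{3}$$

where $\Phi$ has its current value and $\gamma\ge1$ is an absolute constant, independent of $\mu$. We set $\mu=\lceil14\gamma HL\rceil$.

PROPOSITION 4. *The algorithm terminates with $x=x^*$. It crosses every branch $f$ at most $\lambda b_f$ times, for an integer $\lambda=O(HL\log n)$.*

PROOF. Raising a branch $f$ from level $\ell$ increases $\Phi$ by $7b_f8^\ell$. It follows at least $\mu b_f$ crossings of $f$ of weight $8^\ell$. By (3),

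$$\Phi\le\Phi_0+7Z/\mu\le\Phi_0+\Phi/2,$$

so $\Phi\le2\Phi_0$ after any number of completed calls of level $L$. Thus $Z$ is bounded. Each such call crosses a branch, so the algorithm terminates, and then $x=x^*$ by Prop. 3(b).

Since $8^L>2\Phi_0$, no branch reaches level $L$. The quantity $b_f8^{\ell_f}$ starts at $8B$ or more and stays below $256nB$. Hence $f$ is raised at most $\log_8(32n)$ times.

Once the counter of $f$ reaches $\mu b_f$, the next Step 3 to finish with $f$ resets it. The crossings in between belong to iterations that are all in progress at that moment. There are at most $L$ of these, one per level, and each crosses $f$ only $O(1)$ times outside its subcall. So $f$ is crossed at most $\mu b_f+O(L)$ times at each of its levels. □

## 5. From the Tree to the Network

For a set $S$ of nodes, let $c(\delta S)$ be the total budget of the edges with exactly one end in $S$. We identify a vertex of a tree with the set of leaves below it. We use the following theorem of Räcke [17]; a polynomial-time construction is given in [11].

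**Decomposition Theorem**: There is a rooted tree of height $O(\log n)$, whose leaves are the nodes, with the following property. Suppose that demands between pairs of nodes are given, and that each set $S$ of the tree separates a total demand of at most $c(\delta S)$. Then the demands can be routed fractionally in the network with flow $O(c_e\log^3n)$ on each edge $e$.

We call the sets of this tree *basic*, and we suppress vertices with only one child.

*The Binary Tree*

Let the basic set $S$ have children $S_1,\dots,S_k$. By Kraft's inequality, we can join them to $S$ through a full binary tree in which $S_j$ has depth at most $\lceil\log_2(|S|/|S_j|)\rceil$. Doing this for every $S$ gives our tree $\mathcal T$. The logarithms telescope along a path, so $H=O(\log n)$.

An internal vertex $X$ of the binary tree built for $S$, possibly $S$ itself, is a union of some of the $S_j$. We call these the *parts* of $X$. For a node $v\in X$, let $w_X(v)$ be the total budget of the edges at $v$ that leave the part containing $v$. Let $w_X=\sum_{v\in X}w_X(v)$.

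For the branch $f$ from $X$ to a child $Y$, set $b_f=2\sum c(\delta S_j)$, where the sum is over the parts of $X$ contained in $Y$. This is at least the number of slots whose path contains $f$. The two branches below $X$ have $b$-values summing to $2w_X$, and the branch above $X$ has $b$-value at most $2w_X$.

With these choices $L=O(\log C)$ and $\lambda=O(\log^3C)$. The *record* stored at an internal vertex has $O(\log C)$ words. So does the token, which carries the stack of calls.

*Moving the Records*

If a record stayed at one node, that node could be overloaded. We therefore move the record on every visit.

Let $K_X$ be the power of 2 with $4\lambda w_X<K_X\le8\lambda w_X$. Give $X$ the *positions* $0,\dots,K_X-1$. Assign each position to a *host* $v\in X$, with at most $8\lambda w_X(v)$ positions assigned to $v$. We introduce three kinds of *virtual edges*:

(a) the hypercube edges, joining positions of $X$ that differ in one binary digit;

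(b) the edges joining consecutive positions of $X$;

(c) for each branch $f=(X,Y)$ and each $0\le k<\lambda b_f$, a *bridge* joining position $k$ of $X$ to position $k$ of $Y$. If $Y$ is a leaf, the bridge ends at the node $Y$ itself.

Every record starts at position 0. Number the crossings from $X$ to a tree neighbor $Y$ by $k=0,1,\dots$. In crossing $k$, the token goes from the record of $X$ to position $k$ of $X$, changing the binary digits from the lowest to the highest. It takes bridge $k$. It then reaches the record of $Y$ by the reverse of the corresponding digit-changing path, and moves that record forward by one position. At a leaf no such moves are needed.

The token arrives at $Y$ at most $4\lambda w_Y$ times, so the positions suffice. The record of $X$ remembers where the record of $Y$ was when the token last came from $Y$, or position 0 if it never did. This is still correct, because the token cannot have visited $Y$ since.

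PROPOSITION 5. *Each virtual edge is used $O(1)$ times.*

PROOF. This is clear for edges of kinds (b) and (c). For kind (a) we use the standard packing argument [14]. Fix $X$, a branch at $X$, and a direction. The positions $s_0,s_1,\dots$ of the record of $X$ at the successive crossings are strictly increasing, so $|s_k-s_{k'}|\ge|k-k'|$.

After $r$ digits have been treated, path $k$ is at the position whose lowest $r$ digits are those of $k$ and whose other digits are those of $s_k$. If paths $k\ne k'$ were then at the same position, we would have $|s_k-s_{k'}|<2^r\le|k-k'|$, which is impossible. So these paths use each hypercube edge at most once in each direction. There are at most six choices of branch and direction. □

PROOF OF PROPOSITION 2. Regard each virtual edge as a unit demand between its hosts. We count the demands separated by a basic set $S$ other than the root.

The edges within the positions of $X$, and the bridges from $X$ to its children, have both hosts in $X$. They can be separated by $S$ only if $X$ is a proper ancestor of $S$ in $\mathcal T$. Therefore a separated edge either is one of the $2\lambda c(\delta S)$ bridges of the branch above $S$, or has its end in $S$ at a position of a proper ancestor of $S$.

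For each proper ancestor $X$, the set $S$ lies within one part of $X$, so $\sum_{v\in S}w_X(v)\le c(\delta S)$. Thus $S$ hosts at most $8\lambda c(\delta S)$ positions of $X$, each incident to $O(\log C)$ virtual edges. In all, $S$ separates at most

$$O(\lambda H\log C)\,c(\delta S)=O(\log^5C)\,c(\delta S)$$

demands. By the Decomposition Theorem they can be routed with flow $O(c_e\log^8C)$ on each edge $e$.

Choose one path for each demand independently according to this flow, as in [18]. By the Chernoff bound and a union bound, there is a choice in which every edge $e$ lies on $O(c_e\log^8C)$ paths. Fix such a choice and store it in routing tables. It depends only on the network and the budgets.

Now run the algorithm of Section 4, with the token following these paths. There is only one token, so delays have no effect on the computation. By Prop. 5 each path is used $O(1)$ times, and each use transmits $O(\log C)$ words. A final broadcast announces termination. □

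## 6. Applications and a Lower Bound

*Shortest Paths*

Let each direction $(u,v)$ of an edge have a length $a_{uv}\in[0,\infty]$, known to $u$.

PROPOSITION 6. *On a network of known topology with two-way links, all shortest distances from an origin can be computed deterministically and asynchronously with $O(\log^9n)$ messages per edge. A message holds $O(1)$ path lengths and $O(\log n)$ further bits. Lengths are only added and compared, and the tables depend on neither the lengths nor the origin.*

PROOF. Take $c_e=1$. Let times be pairs (length, number of arcs), ordered lexicographically. The label of the origin is $(0,0)$, and the label of any other node is the least time among its incoming slots. For the slot from $u$ to $v$, let $F$ give an empty message whose time is the label of $u$ plus $(a_{uv},1)$. Let it give $\bot$ if the label or the length is infinite.

Under the hypothesis of (2), the two labels of $u$ are either equal or both at least $t$. Adding $(a_{uv},1)$ strictly increases a time, so (2) holds. The lexicographically shortest paths define a fixed point. Now apply Prop. 2, with $C=O(n^2)$. □

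*Unknown Loads*

If only the busiest edge matters, the budgets need not be given.

PROPOSITION 7. *Suppose that a synchronous algorithm sends at most $c\ge1$ messages over each edge, where the topology is known but $c$ is not. Then it can be simulated deterministically and asynchronously with $O(c\log^9(nc))$ messages of $O(1)$ words per edge.*

PROOF. Apply Prop. 2 with uniform budgets $1,2,4,\dots$, each time to the algorithm that drops the messages for which there is no slot. After each run, check along a spanning tree whether any node dropped a message in the final transcript. If none did, that transcript is the execution of the original algorithm. This happens before the budget reaches $2c$, and the loads of the runs sum geometrically. □

One might ask for more, namely that the load of every edge be close to its own load in the particular run. For deterministic protocols this is impossible, even if the protocol is tailored to the algorithm.

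PROPOSITION 8. *There is a synchronous algorithm on an $n$-node tree, with $O(n^3)$ rounds and one-bit messages, that has the following property for large $n$. Let $M_e$ be the number of messages it sends over $e$ on a given input. Suppose that a deterministic asynchronous protocol with $O(\log n)$-bit messages always computes the same output, and always sends at most $\alpha(1+M_e)$ messages over each edge $e$. Then $\alpha\ge n-3$.*

PROOF. Take two adjacent centers, and attach leaves $1,\dots,n-2$ to them alternately. Leaf $j$ holds a string $z_j$ of $n^2$ bits, and its center holds a string $y_j$ of the same length. The algorithm has one stage of fixed duration for each leaf. In stage $j$ the center sends $y_j$, and the leaf answers whether $y_j=z_j$. At the first mismatch the center tells the other center, and both stop. In the end the first center outputs whether all strings matched.

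Suppose that $\alpha<n-3$. We consider only schedules in which each edge delivers its messages in order. A *view* of leaf $j$ is the sequence of messages that its center has sent to it and received from it. There are $2^{O(n\log n)}$ views with at most $\alpha$ messages. We can therefore choose $z_j$ so that every such view consistent with $z_j$ is also consistent with some other string. Run the protocol with $y_j=z_j$ for all $j$.

Let $g_j$ be the event at which the view of leaf $j$ first exceeds $\alpha$ messages, and let $g_{n-1}$ be the output event. We claim, by downward induction on $j$, that $g_j$ occurs and causally precedes $g_{j+1}$.

If not, the causal past of $g_{j+1}$ contains a view of leaf $j$ with at most $\alpha$ messages. The events of that past at all other nodes can then be repeated with $z_j$ replaced by a different string. If $j=n-2$, the output is now wrong. If $j<n-2$, the edge to leaf $j+1$ carries more than $\alpha$ messages although its $M_e$ is now zero. This proves the claim.

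A causal chain through $g_1,\dots,g_{n-2}$ crosses the central edge at least $n-3$ times. On our input that edge has $M_e=0$, a contradiction. □

We do not know whether Prop. 2 holds without advance knowledge of the topology, or whether the running time of a synchronous algorithm can be preserved together with its edge loads.

## Appendix

In this appendix we prove (3). Fix a run consisting of finitely many completed calls of level $L$, and let $\Phi$ have its value at the end.

Let $W$ be the total weight of the corrections, and let $E_i$ be the number of corrections of slots whose level, at that moment, is at least $i$. Summing a geometric series for each correction gives

$$\sum_{i\ge1}8^iE_{i+1}\le\frac W7,\qquad\sum_{i\ge1}8^iE_i\le\frac{8W}7. \tag{A.1}$$

Let $Q_i$ be the number of distinct $i$-clusters that ever exist. If $k_i$ branches finish above level $i$, then $Q_i\le1+2k_i$, since each split creates two clusters. Using $8^L\le16\Phi_0$ and $b_f\ge1$, we get

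$$Q:=\sum_{i=1}^L8^iQ_i\le\frac87\,8^L+\frac27\sum_f8^{\ell_f}\le20\Phi. \tag{A.2}$$

We say that a call is *clean* if its cluster is informed when the call ends. By property (ii), the entering slots do not change during a call, and by Prop. 3(a) the least key of the cluster does not decrease. So the cluster of a clean call is informed throughout the call. By Prop. 3(c), a correction made by a clean call itself is good, and each of its subcalls starts on an informed cluster.

We say that a call is *exposed* if all calls that properly enclose it are clean. Calls of level $L$ are exposed and clean, because no slot enters $\mathcal T$. Hence every exposed call starts on an informed cluster.

LEMMA A.1. *Let $A$ and $A'$ be consecutive exposed calls with the same level $i$ and the same cluster $R$.*

*(a) If $A$ is not clean, then a slot entering $R$ is corrected between $A$ and $A'$, and its level exceeds $i$.*

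*(b) If $A$ makes no correction itself and makes fewer than eight subcalls, then a slot of level at least $i$ with an end in $R$ is corrected after $A$ ends and before $A'$ ends.*

PROOF. Clusters only split, so $R$ is an $i$-cluster from the start of $A$ to the start of $A'$. During this period, every slot entering $R$ has level greater than $i$. If such a slot is corrected between the two calls, both claims hold. Assume that none is.

(a) By Prop. 3(a), $t(R)$ does not decrease between the calls, and the entering slots keep their values. Since $R$ is informed when $A'$ starts, it was informed when $A$ ended. So $A$ is clean, contrary to the hypothesis.

(b) The call $A$ did not split $R$. It therefore returned because $R$ had no violated slot, or because its first slot $\sigma$ had level at least $i$. In the first case, Prop. 3(a) shows that $R$ would still have no violated slot, and $A'$ could not be called. In the second case, $\sigma$ remains first until it is corrected, and its level does not decrease. If it has not been corrected when $A'$ starts, its level must be exactly $i$, and $A'$ corrects it. □

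Let $U_i$ be the number of exposed calls of level $i$ that are not clean, and let $U=\sum_i8^iU_i$.

LEMMA A.2. *We have $W=O(\Phi)$ and $U=O(\Phi)$.*

PROOF. Set aside the last exposed call on each $i$-cluster. A corrected slot enters at most one current $i$-cluster, so Lemma A.1(a) gives $U_i\le E_{i+1}+Q_i$. By (A.1),

$$U\le W/7+Q. \tag{A.3}$$

A bad correction is made by a call that is not clean, and the outermost such call containing it is exposed. By property (iii), the bad corrections have total weight at most $U$.

Give a slot $\sigma$ the *defect* 0 if $x_\sigma=x^*_\sigma$, defect 1 if $x_\sigma=\bot\ne x^*_\sigma$, and defect 2 otherwise. Consider the sum over all slots of the defect times $8^\ell$, where $\ell$ is the level of the slot. A good correction decreases this sum by at least its weight. A bad correction increases it by at most twice its weight.

The initial value of the sum, together with all increases caused by rising levels, is at most twice the sum of $8^\ell$ over all slots at their final levels. This is at most $2\Phi$, because the level of a slot is the level of a branch on its path, and a branch $f$ lies on the paths of at most $b_f$ slots. The sum is never negative, so the good corrections have total weight at most $2\Phi+2U$. Hence

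$$W\le2\Phi+3U\le2\Phi+3W/7+3Q.$$

The lemma follows from (A.2) and (A.3). □

LEMMA A.3. *For each $i$, the number of calls of level $i$ is $O(\Phi/8^i)$.*

PROOF. Let $X_i$ be the number of exposed calls of level $i$, with $X_0=0$. Again set aside the last exposed call on each $i$-cluster.

At most $X_{i-1}/8$ of the remaining calls are clean and make eight subcalls, since these subcalls are exposed. At most $E_i$ make a correction themselves. To every other one, Lemma A.1 assigns a correction of level at least $i$ with an end in its cluster, made after it ends and before the next exposed call on that cluster ends. Each correction is assigned at most twice, once for each end of the slot. Therefore

$$X_i\le X_{i-1}/8+3E_i+Q_i.$$

By (A.1), (A.2) and Lemma A.2,

$$8^iX_i\le\sum_{j\le i}8^j(3E_j+Q_j)\le\frac{24W}7+Q=O(\Phi).$$

A call of level $i$ that is not exposed lies within an exposed call of some level $j>i$ that is not clean. The latter contains at most $8^{j-i}$ calls of level $i$. So at most $U/8^i$ calls of level $i$ are not exposed. □

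Outside its subcalls, a call of level $i$ makes $O(H)$ crossings, each of weight at most $8^i$ by property (i). By Lemma A.3, each of the $L$ levels contributes $O(H\Phi)$ to $Z$. None of these estimates involves $\mu$, so (3) is proved.

## References

1. J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-Line Routing of Virtual Circuits with Applications to Load Balancing and Machine Scheduling," J. ACM, vol. 44, pp. 486–504, 1997.
2. B. Awerbuch, "Complexity of Network Synchronization," J. ACM, vol. 32, pp. 804–823, 1985.
3. B. Awerbuch, "Distributed Shortest Paths Algorithms," Proc. STOC, 1989.
4. B. Awerbuch and D. Peleg, "Network Synchronization with Polylogarithmic Overhead," Proc. FOCS, 1990.
5. D.P. Bertsekas, "An Auction Algorithm for Shortest Paths," SIAM J. on Optimization, vol. 1, pp. 425–447, 1991.
6. D.P. Bertsekas, S. Pallottino, and M.G. Scutellà, "Polynomial Auction Algorithms for Shortest Paths," Computational Optimization and Applications, vol. 4, pp. 99–125, 1995.
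7. D.P. Bertsekas and J.N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice-Hall, 1989.
8. A. Gafni, "Rollback Mechanisms for Optimistic Distributed Simulation Systems," Proc. SCS Multiconference on Distributed Simulation, 1988.
9. M. Ghaffari and A. Trygub, "A Near-Optimal Deterministic Distributed Synchronizer," arXiv:2305.06452, 2023.
10. M. Ghaffari and A. Trygub, "A Near-Optimal Low-Energy Deterministic Distributed SSSP with Ramifications on Congestion and APSP," arXiv:2409.15470, 2024.
11. C. Harrelson, K. Hildrum, and S. Rao, "A Polynomial-Time Tree Decomposition to Minimize Congestion," Proc. SPAA, 2003.
12. M.R. Henzinger, P. Klein, S. Rao, and S. Subramanian, "Faster Shortest-Path Algorithms for Planar Graphs," J. of Comput. Sys. Sci., vol. 55, pp. 3–23, 1997.
13. D.R. Jefferson, "Virtual Time," ACM Trans. on Programming Languages and Systems, vol. 7, pp. 404–425, 1985.
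14. F.T. Leighton, Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes, Morgan Kaufmann, 1992.
15. B.M. Maggs, F. Meyer auf der Heide, B. Vöcking, and M. Westermann, "Exploiting Locality for Data Management in Systems of Limited Bandwidth," Proc. FOCS, 1997.
16. G. Pandurangan, D. Peleg, and M. Scquizzato, "Message Lower Bounds via Efficient Network Synchronization," Proc. SIROCCO, 2016.
17. H. Räcke, "Minimizing Congestion in General Networks," Proc. FOCS, 2002.
18. P. Raghavan and C.D. Thompson, "Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs," Combinatorica, vol. 7, pp. 365–374, 1987.
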